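# Maximum Entropy and the Cheapest Hedge

Claude

*Autonomous unpublished manuscript*

## Abstract

Grünwald (2000) states that, on a finite sample space with linear constraints, the Maximum Entropy (MaxEnt) distribution is the unique optimal strategy for both players of the logarithmic loss game, and that it equalizes the loss. We give a short proof in full generality. Among all bets whose geometric mean payoff is 1 under every admissible distribution, take a cheapest one. Normalized, it is the MaxEnt distribution. Constraints that force some probabilities to be zero need no separate treatment.

## 1 INTRODUCTION

The game-theoretic account of MaxEnt in (Grünwald, 2000) rests on a minimax theorem, Theorem 1 of that paper, which is stated there without proof. Results of this kind go back to (Topsøe, 1979). The theorem follows quickly once one has a distribution that satisfies the constraints and is an *equalizer*, meaning that its expected loss is the same under all distributions that satisfy them. The work lies in showing that such a distribution exists.

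The familiar exponential formula does not always supply one, since the solution may lie on the boundary of the probability simplex. The shortest complete proofs we know deal with this in one of two ways. They determine the support of the entropy maximizer (Csiszár & Shields, 2004), or they pass to the closure of an exponential family (Della Pietra et al., 1997).

Here we need neither step. We take a linear function, the total mass, and minimize it over unnormalized equalizers. The minimizer is an equalizer by definition, and differentiating a finite sum of exponentials shows that it satisfies the constraints. Sections 2 and 3 fix notation and state the theorem. Section 4 contains the proof and its gambling interpretation. Section 5 compares it with earlier proofs and credits the ideas it borrows.

## 2 PRELIMINARIES

Let $\Omega$ be a sample space, $\mathcal P$ the set of all distributions on it, and $M:\Omega\to(0,\infty)$ a measure. Given functions $\phi_1,\dots,\phi_k:\Omega\to\mathbf R$ and real numbers $t_1,\dots,t_k$, put

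$$\mathcal C:=\{P\in\mathcal P \mid E_P[\phi_i(X)]=t_i \text{ for } i=1,\dots,k\}.$$

**Regularity conditions** As in (Grünwald, 2000), we assume only that $\Omega$ is finite and $\mathcal C$ is non-empty.

For $P,Q\in\mathcal P$, the *expected logarithmic loss* and the *entropy* relative to $M$ are

$$L(P,Q):=E_P\Big[-\ln\frac{Q(X)}{M(X)}\Big],\qquad \mathcal H_M(P):=L(P,P).$$

Outcomes with $P(x)=0$ contribute nothing to the expectation, and $-\ln 0=\infty$. We use the standard *information inequality*:

$$\mathcal H_M(P)\le L(P,Q),\quad\text{with equality iff } Q=P. \tag{1}$$

To verify it, let $S=\{x\mid P(x)>0\}$. If $Q$ vanishes somewhere on $S$, then $L(P,Q)=\infty$. Otherwise $\ln u\le u-1$ gives

$$\mathcal H_M(P)-L(P,Q)=\sum_{x\in S}P(x)\ln\frac{Q(x)}{P(x)}\le Q(S)-1\le 0 .$$

Equality forces $Q=P$ on $S$, and hence everywhere.

## 3 MAXENT AS A GAME

Nature picks $P\in\mathcal C$, Agent picks $Q\in\mathcal P$, and Agent loses $L(P,Q)$. The following is Theorem 1 of (Grünwald, 2000), together with the existence and uniqueness of the MaxEnt distribution.

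**Theorem 1** *Under the regularity conditions, $\mathcal H_M$ has a unique maximizer $P_M^{me}$ on $\mathcal C$, and*

$$\inf_{Q\in\mathcal P}\,\sup_{P\in\mathcal C}L(P,Q)=\sup_{P\in\mathcal C}\,\inf_{Q\in\mathcal P}L(P,Q)=\mathcal H_M(P_M^{me}). \tag{2}$$

*Furthermore:*

*(a) $P_M^{me}$ is the only maximizer over $\mathcal C$ of $P\mapsto\inf_{Q\in\mathcal P}L(P,Q)$;*

*(b) $P_M^{me}$ is the only minimizer over $\mathcal P$ of $Q\mapsto\sup_{P\in\mathcal C}L(P,Q)$;*

*(c) thus $P_M^{me}=\arg\min_{Q\in\mathcal P}\sup_{P\in\mathcal C}L(P,Q)$;*

*(d) $L(P,P_M^{me})=L(P_M^{me},P_M^{me})$ for every $P\in\mathcal C$.*

## 4 THE CHEAPEST HEDGE

A *bet* is a function $w:\Omega\to[0,\infty)$, and its *cost* is $\sum_x w(x)$. We call $w$ a *hedge* if

$$G_P(w):=\prod_{x\in\Omega}\Big(\frac{w(x)}{M(x)}\Big)^{P(x)}=1\qquad\text{for all }P\in\mathcal C. \tag{3}$$

Here $0^0=1$, so for each fixed $P$ the function $G_P$ is continuous on all of $[0,\infty)^\Omega$.

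### 4.1 PROOF OF THEOREM 1

*Step 1: take a cheapest hedge.* The hedges form a closed set containing $M$. Those costing no more than $M$ form a compact set, so there is a hedge $w$ of least cost $Z$. Since $\mathcal C$ is non-empty, the zero bet is not a hedge, and so $Z>0$. Put $\hat P:=w/Z\in\mathcal P$. By (3),

$$L(P,\hat P)=-\ln G_P(w/Z)=\ln Z\qquad\text{for all }P\in\mathcal C. \tag{4}$$

*Step 2: it satisfies the constraints.* Fix $i$ and let $f=\phi_i-t_i$. For every real $s$ the bet $we^{sf}$ is again a hedge, because

$$G_P(we^{sf})=G_P(w)\,e^{sE_P[f]}=1\qquad\text{for all }P\in\mathcal C .$$

Its cost $\sum_x w(x)e^{sf(x)}$ is therefore smallest at $s=0$. The derivative there vanishes, so $\sum_x w(x)f(x)=0$. As this holds for each $i$, we have $\hat P\in\mathcal C$.

*Step 3: read off the theorem.* We may now take $P=\hat P$ in (4), which gives $\mathcal H_M(\hat P)=\ln Z$. By (1) and (4), for all $P\in\mathcal C$ and $Q\in\mathcal P$,

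$$\inf_{Q'\in\mathcal P}L(P,Q')=\mathcal H_M(P)\le L(P,\hat P)=\ln Z=\mathcal H_M(\hat P)\le L(\hat P,Q)\le\sup_{P'\in\mathcal C}L(P',Q).$$

The first inequality is strict unless $P=\hat P$, and the second is strict unless $Q=\hat P$. For $P=Q=\hat P$ both ends equal $\ln Z$, by (4). Hence $\hat P$ is the unique entropy maximizer $P_M^{me}$, and (2), (a), (b) and (c) hold. Part (d) is (4). ∎

### 4.2 GAMBLING INTERPRETATION

Suppose a ticket that pays 1 if $x$ occurs is sold at price $M(x)$. If Agent spends $w(x)$ on each outcome $x$, he receives $w(X)/M(X)$. The geometric mean of this payoff under $P$ is $G_P(w)$. For a Kelly gambler, who maximizes expected log payoff, a hedge is thus exactly as good as one sure unit, whichever $P\in\mathcal C$ is true.

Buying one ticket of each kind is always a hedge. Step 2 says that as long as the proportions of Agent's stakes violate a constraint, he can rearrange them into a cheaper hedge. The lowest possible price is $\exp\mathcal H_M(P_M^{me})$.

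**Example 1 (a solution on the boundary)** Let $\Omega=\{1,2,3,4\}$ and $M\equiv1$, with the constraint $E_P[\mathbf 1_{X\ge3}]=0$. No distribution proportional to $\exp(\beta\mathbf 1_{x\ge3})$, $\beta\in\mathbf R$, satisfies it. The hedges are the bets $(1,1,a,b)$ with $a,b\ge0$, and the cheapest is $(1,1,0,0)$. So $P_M^{me}=(\frac12,\frac12,0,0)$ and the game has value $\ln2$.

## 5 FINAL REMARKS

**What has been simplified** Step 3 is standard. The proofs differ in how they find an equalizer in $\mathcal C$, and we compare Steps 1 and 2 with the three short routes we know.

1. *Assume the exponential form* (Grünwald & Dawid, 2004, Section 2.1). The equalizer property is then immediate. But existence is imported from the theory of exponential families and needs a condition on $t$, which Example 1 violates. This argument alone does not give Theorem 1 at full strength.

2. *Maximize entropy and perturb* (Csiszár, 1975; Csiszár & Shields, 2004, Section 3). One differentiates along the segment from the maximizer to another $P\in\mathcal C$. The one-sided derivative would be infinite if $P$ gave mass to an outcome that the maximizer omits, so there is no such outcome. It follows that the segment can be prolonged past the maximizer within $\mathcal C$. Only then may the derivative be set to zero.

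3. *Maximize likelihood over the closure of the exponential family* (Della Pietra et al., 1997; Lemmas 4.3–4.6 in the arXiv version). One minimizes a divergence, which can be infinite, over this closure. The closure is stable under exponential tilting, and differentiating along normalized tilts shows that the minimizer is in $\mathcal C$. A further lemma proves a four-term divergence identity on the family and extends it to the closure by a limit.

Steps 1 and 2 keep the one compactness argument and the one derivative that routes 2 and 3 have in common, and drop the rest. The objective is linear. The perturbation is smooth and is allowed for every real $s$, whether or not $w$ has zeros. The equalizer property is the definition of the feasible set. No convexity argument, support lemma or passage to a closure is needed.

The auxiliary facts of route 2 become consequences. Because the loss in (4) is finite, $P_M^{me}$ is positive wherever some $P\in\mathcal C$ is. Subtracting $\mathcal H_M(P)$ from (4) gives Csiszár's Pythagorean identity for the Kullback–Leibler divergence, $D(P\|P_M^{me})=\mathcal H_M(P_M^{me})-\mathcal H_M(P)$.

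**Related Work** The theorem is not new, and each ingredient of the proof has a precedent. The tilting in Step 2 is an unnormalized form of Lemma 4.5 of (Della Pietra et al., 1997), which is the closest earlier proof. The emphasis on equalizers, under the name of robust strategies, and their use to define exponential families are due to Topsøe; see (Topsøe, 2007).

Minimizing total mass corresponds to minimizing a squared norm over a torus orbit closure, in the manner of (Kempf & Ness, 1979). For integer-valued statistics, (Améndola et al., 2021, Theorems 3.5 and 4.7) obtain the extended maximum likelihood estimate in this way. Our products $G_P$ are versions of their invariant monomials with real exponents. Similar product equations describe the closure of an exponential family (Rauh et al., 2011, Theorem 4). We need no such description, and normalized hedges need not lie in that closure: take $a\ne b$ in Example 1.

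Our contribution is to minimize directly over the set (3), which is what removes the boundary analysis. We are not aware of an earlier proof that does so.
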